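# Learning Random DNF Formulas by Leaving One Term Out

Claude

*Autonomous unpublished manuscript*

**Abstract:** Jackson and Servedio proved that uniform random examples suffice to learn, in polynomial time, a random monotone DNF with $O(n^{2-\gamma})$ terms to any accuracy, and a random non-monotone DNF with $t=O(n^{3/2-\gamma})$ terms to error $O(t^{-1/4})$. We give one short, self-contained proof of both theorems. It works for any polynomial number of terms and any accuracy. The main observation is that each term is independent of the rest of the formula, so Parseval's identity alone controls how much the rest can interfere with that term's Fourier coefficients.

**Key words and phrases:** uniform-distribution learning, random DNF formulas, Parseval's identity, local lemma

## 1 Introduction

### 1.1 Motivation and background

A DNF formula is an OR of *terms*, each an AND of literals. The problem of learning such formulas from random examples goes back to Valiant [11]. Its difficulty in the worst case led Aizenstein and Pitt [1] to ask about randomly generated formulas.

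Jackson and Servedio [6] studied formulas with $t$ independent random terms of length $k\approx\log t$, under the uniform distribution. They learn monotone formulas for $t=O(n^{2-\gamma})$ [6, Theorem 3.13] and non-monotone formulas for $t=O(n^{3/2-\gamma})$ [6, Theorem 4.11]. Their algorithms use degree-two Fourier coefficients to detect pairs of variables that share a term, and then look for cliques in the resulting graph. The two models have separate analyses and separate clique-finding procedures.

The closest later work reaches every polynomial $t$. Jackson, Lee, Servedio and Wan [5] treat monotone formulas by showing that constant-degree Fourier coefficients indicate which sets of variables lie in a common term. Sellie learns monotone [9] and non-monotone [10] formulas exactly. She works with "well behaved" formulas, defined in [9] by three conditions on how many terms may share a set of variables.

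The common obstacle is interference. Several terms may together cover a set of variables and contribute to its Fourier coefficient, masking or imitating a single term. The earlier proofs bound this effect through the combinatorics of the formula.

### 1.2 Our results

We prove both theorems of [6], including their failure probabilities and running times, with one algorithm. For each constant-size set of literals, called a *seed*, the algorithm ranks the other literals by a Fourier coefficient and completes the seed with the highest-ranked ones. It then discards the completions that accept a negative example. The precise statements are Theorem 3.7 and Corollary 4.1.

The simplification is that interference needs no combinatorial analysis. Delete a term $T$. Whatever function remains, it has few large Fourier coefficients. Since $T$ is independent of that function, some seed inside $T$ very likely avoids all of them. From this one seed, a one-line identity recovers all of $T$, signs included.

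We therefore never decide which sets of variables co-occur, analyze how terms can cover a set, or search for cliques. The structure of the formula is used only to show that each term is often the sole satisfied term.

The contribution is the proof: learnability for all polynomial $t$ is due to [5, 9, 10], and we do not reprove Sellie's stronger conclusion of exact identification. Several ingredients are borrowed:

- Uniquely satisfied terms, the overlap and degree bounds, and Lemma 3.1 come from [6].
- The plan of reaching a term through its constant-size subsets comes from [5, 6, 9, 10].
- Counting large coefficients by Parseval's identity is standard; see [7].
- Feng, Yang, Yu and Zhang [4] combine the local lemma with bounded overlaps to learn CNF formulas of constant width.
- The final elimination step is Valiant's [11].

## 2 Preliminaries

Inputs are $x\in\{-1,1\}^n$, with $1$ meaning true, so a literal is one of the functions $\pm x_j$. A term is identified with its set of literals. Terms and formulas take values in $\{0,1\}$. We write $\log$ for $\log_2$.

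A *random DNF* is the OR of $t$ independent terms, each on a uniformly random set of $k$ variables. In the *monotone model* all literals are positive. In the *non-monotone model* their signs are independent and uniform. Everything below applies to both models.

### 2.1 Basic tools

**Parseval's identity** (see [8]): Put $\hat g(A)=\mathbf E_x[g(x)\prod_{j\in A}x_j]$. Then $\sum_{A\subseteq[n]}\hat g(A)^2=\mathbf E[g^2]$.

**Hoeffding's bound:** The mean of $m$ independent copies of a $[-1,1]$-valued random variable misses its expectation by more than $\eta$ with probability at most $2e^{-m\eta^2/2}$.

We also use the following form of the Lovász local lemma [2, 3], and include the usual proof.

**Local lemma:** *Let $B_1,B_2,\dots$ be finitely many events with probabilities $p_1,p_2,\dots$, each determined by a specified subset of some independent bits. Suppose that, for each $i$, the probabilities of $B_i$ and of the events sharing a bit with it sum to at most $1/4$. Then with probability at least $16^{-\sum_i p_i}$ none of the events occurs.*

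*Proof.* Let $\overline B_J$ be the event that no $B_j$ with $j\in J$ occurs. We show by induction on $|J|$ that $\Pr[B_i\wedge\overline B_J]\le 2p_i\Pr[\overline B_J]$ for $i\notin J$. Let $K\subseteq J$ index the events sharing no bit with $B_i$. A union bound and the induction hypothesis give
$$\Pr[\overline B_J]\ge\Big(1-\sum_{j\in J\setminus K}2p_j\Big)\Pr[\overline B_K]\ge\tfrac12\Pr[\overline B_K].$$
Hence $\Pr[B_i\wedge\overline B_J]\le p_i\Pr[\overline B_K]\le2p_i\Pr[\overline B_J]$. So no event occurs with probability at least $\prod_i(1-2p_i)$. Finally, $1-2p\ge16^{-p}$ on $[0,1/4]$. □

### 2.2 The learning model

The learner knows the parameters of the model and receives independent examples $(x,f(x))$ with $x$ uniform. The *error* of its hypothesis $h$ is $\Pr_x[h(x)\ne f(x)]$. Its success probability is taken over both $f$ and the examples.

## 3 Learning random DNF

### 3.1 Interesting parameter settings

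Fix $\alpha>0$. Following [6], the pair $(k,t)$ is *$\alpha$-interesting* for a model if $\alpha\le\Pr_{f,x}[f(x)=1]\le1-\alpha$. This forces $t=\Theta(2^k)$.

**Lemma 3.1.** *If $t\le\mathrm{poly}(n)$, $n$ is large, and $(k,t)$ is $\alpha$-interesting for either model, then $\alpha2^k\le t\le2\ln(2/\alpha)\,2^k$.*

*Proof.* A union bound gives $\alpha\le t2^{-k}$, and so $k=O(\log n)$. Let $q(x)$ be the probability that a random term accepts $x$. In the non-monotone model, $q(x)=2^{-k}$. In the monotone model, if $x$ has $w\ge n/2-n^{2/3}$ true bits, then $q(x)\ge((w-k)/n)^k\ge2^{-k-1}$. By Hoeffding's bound this covers all but at most an $\alpha/2$ fraction of inputs. In either model,
$$\alpha\le\mathbf E_x(1-q(x))^t\le\alpha/2+\exp(-t2^{-k-1}),$$
which gives the upper bound. □

From now on we assume only that, for fixed positive integers $c$ and $\lambda$,
$$2^k\le n^c,\qquad t\le\lambda2^k,\qquad k\ge s:=2c+1. \tag{1}$$
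We take $n$ sufficiently large in terms of $c$ and $\lambda$, and set
$$r=\lfloor k/s\rfloor,\qquad D=2^{k-r-2},\qquad \tau=2^{-k-8\lambda-2}.$$
Then $2^r\le\sqrt n$, $\;D\ge4^{r-1}\ge r\ge1$, and $1/\tau=O(n^c)$.

### 3.2 Properties of random DNF

**Definition 3.2.** Two of the $t$ terms are *neighbors* if they share a variable. The formula is *sparse* if every term has fewer than $D$ neighbors and shares fewer than $r$ variables with each of them.

**Lemma 3.3.** *A random DNF is sparse with probability at least $1-2t^2n^{-r/3}$.*

*Proof.* Two given terms share $r$ or more variables with probability at most $\binom kr(k/n)^r\le(k^2/n)^r\le n^{-r/3}$. Given one term, the others are its neighbors independently, each with probability at most $k^2/n$. So it has $D$ or more neighbors with probability at most
$$\binom tD\Big(\frac{k^2}n\Big)^D\le\Big(\frac{etk^2}{Dn}\Big)^D\le\Big(\frac{4e\lambda k^2}{\sqrt n}\Big)^D\le n^{-r/3}.$$
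Take a union bound over pairs of terms and over terms. □

For a term $T$ of $f$, let $f_T$ be the OR of the other $t-1$ terms. Let $U_T$ be the indicator that $T$ is the only satisfied term. Thus
$$f=f_T+U_T. \tag{2}$$
The literals of $T$ are always true when $U_T=1$. The next lemma says that every other literal is often false there.

**Lemma 3.4.** *If $f$ is sparse, $T$ is a term of $f$, and $\ell\notin T$ is a literal, then $\Pr_x[U_T=1,\ \ell=-1]\ge\tau$.*

*Proof.* Condition on $T$ being true and $\ell$ false. This event has probability at least $2^{-k-1}$. It fixes the variables of $T$ and at most one more, and leaves the rest independent and uniform.

Every other term now has at most $r$ fixed variables, so it is true with probability at most $2^{r-k}=1/(4D)$. Each has fewer than $D$ neighbors, so the local lemma applies to these $t-1$ events. Their probabilities sum to at most $1/4+2\lambda$: the neighbors of $T$ contribute at most $1/4$, and each remaining term contributes at most $2^{1-k}$. Hence the probability in the statement is at least $2^{-k-1}16^{-1/4-2\lambda}=\tau$. □

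### 3.3 Identifying the terms

A *seed* is a set $S$ of $s$ literals on distinct variables. Write $\chi_S$ for their product. For a literal $\ell$ whose variable is not used by $S$, define the *score*
$$P(S,\ell)=\mathbf E_x[f\,\chi_S\,\ell].$$
Call a seed $S\subseteq T$ *quiet for $T$* if $|\mathbf E_x[f_T\,\chi_S\,\ell]|<\tau/2$ for every such $\ell$.

**Lemma 3.5.** *With probability at least $1-tn^{-r/3}$, every term of a random DNF has a quiet seed.*

*Proof.* Fix all terms but one, $T$. This fixes $f_T$. By Parseval's identity, at most $4/\tau^2$ sets $A$ of $s+1$ variables have $|\hat f_T(A)|\ge\tau/2$. Call their $s$-element subsets *loud*. There are at most $4(s+1)/\tau^2=O(n^{s-1})$ loud sets. A seed in $T$ is quiet unless its set of variables is loud.

Now draw the variables of $T$ one at a time, and split the first $rs$ into $r$ blocks of size $s$. Given the earlier blocks, each block is uniform among at least $\binom{n-k}s=\Omega(n^s)$ sets. It is therefore loud with probability $O(1/n)\le n^{-1/3}$. All $r$ blocks are loud with probability at most $n^{-r/3}$. Take a union bound over the terms. □

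One quiet seed reveals the whole term.

**Lemma 3.6.** *Let $f$ be sparse and let $S$ be quiet for $T$. If every score $P(S,\ell)$ is estimated to within $\tau/2$, then the $k-s$ literals with the largest estimates are exactly those of $T\setminus S$.*

*Proof.* Put $u=\Pr[U_T=1]$. Since $\chi_S=1$ whenever $U_T=1$, equation (2) gives
$$P(S,\ell)=\mathbf E[f_T\,\chi_S\,\ell]+u-2\Pr[U_T=1,\ \ell=-1].$$
The first summand and the estimation error together have magnitude less than $\tau$. If $\ell\in T$, the last probability is $0$, so the estimate is greater than $u-\tau$. If $\ell\notin T$, that probability is at least $\tau$ by Lemma 3.4, so the estimate is less than $u-\tau$. □

### 3.4 Forming a hypothesis

Let $N=(2n)^s$, an upper bound on the number of seeds. Given $\varepsilon,\delta\in(0,1)$, the algorithm is:

1. Estimate all scores by their averages over $\lceil8\tau^{-2}\ln(8nN/\delta)\rceil$ examples.
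2. For each seed $S$, form a *candidate*: the AND of $S$ and the $k-s$ literals with the largest estimated scores, breaking ties arbitrarily. In the monotone model, keep only monotone candidates.
3. Draw $\lceil(N/\varepsilon)\ln(2N/\delta)\rceil$ fresh examples. Output the OR of the candidates that accept no negative example among them.

**Theorem 3.7.** *Assume (1), with $n$ sufficiently large. In either model, the algorithm runs in time $O(k\,n^{4c+2}\varepsilon^{-1}\log(n/\delta))$ and outputs a DNF of error at most $\varepsilon$ with probability at least $1-n^{-k/(7s)}-\delta$. In the monotone model its output is monotone.*

*Proof.* By Lemmas 3.3 and 3.5, the formula is sparse and every term has a quiet seed, except with probability
$$3t^2n^{-r/3}\le3\lambda^24^kn^{-k/(6s)}\le n^{-k/(7s)}.$$
There are at most $2nN$ scores. By Hoeffding's bound, all are estimated to within $\tau/2$, except with probability $\delta/2$. Lemma 3.6 then shows that every term of $f$ is a candidate. These terms survive Step 3, so the output accepts every positive input.

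A candidate $R$ with $\Pr_x[R=1,f=0]>\varepsilon/N$ survives Step 3 with probability at most $\delta/(2N)$. Except with probability $\delta/2$, no such candidate survives, and the error is at most $N\cdot\varepsilon/N=\varepsilon$.

Steps 1 and 2 take time $O(n^{s+1}\tau^{-2}\log(n/\delta))$, and Step 3 takes time $O(kN^2\varepsilon^{-1}\log(n/\delta))$. Both are within the stated bound. □

## 4 The theorems of Jackson and Servedio

It remains to compare parameters. As in [6], $n$ is large and $k,t\to\infty$. (For bounded $k$, Step 3 alone suffices, run on all terms of length $k$ with $N=(2n)^k$.) Put $\delta_{\rm shared}=t^2(k^2/n)^{\log\log t}$. For $\alpha$-interesting $(k,t)$ and fixed $\gamma>0$, $C\ge2$, the two main theorems of [6] assert the following.

- **Theorem 3.13** (monotone, $t=O(n^{2-\gamma})$). Error $\varepsilon$ is achieved in time $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$. The allowed failure probability is $\delta_{\rm shared}+\delta$ plus further nonnegative terms.
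- **Theorem 4.11** (non-monotone, $t=O(n^{3/2-\gamma})$). Error $O(t^{-1/4})$ is achieved in time $\tilde O(n^2t^2+n^{O(\log C)})$. The allowed failure probability is $\delta_{\rm shared}+n^{-\Omega(C)}$ plus further nonnegative terms.

**Corollary 4.1.** *Let $t=O(n^{2-\gamma})$, and let $(k,t)$ be $\alpha$-interesting for either model. Then, in both models, a random DNF is learned to error $\varepsilon$ in time $O(k\,n^{10}\varepsilon^{-1}\log(n/\delta))$ with failure probability at most $\delta_{\rm shared}+\delta$. In particular, both theorems above hold.*

*Proof.* By Lemma 3.1, condition (1) holds with $c=2$, $s=5$ and $\lambda=\lceil2\ln(2/\alpha)\rceil$. For large $k$ we have $\log\log t\le\log(k+\log\lambda)\le k/35$, so $n^{-k/35}\le\delta_{\rm shared}$. Theorem 3.7 gives the first assertion, which contains Theorem 3.13 of [6].

For Theorem 4.11 of [6], take $\varepsilon=t^{-1/4}$ and $\delta=n^{-\log n}$. The running time is then $O(n^{11})$, independently of $C$, and the failure probability is at most $\delta_{\rm shared}+n^{-\omega(1)}$. □

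## 5 Future work

The proof of Lemma 3.5 uses only that $f_T$ is bounded and independent of $T$. It may therefore help with other models, such as formulas with terms of varying lengths, or a worst-case function to which random terms have been added. We have also made no attempt to optimize the exponent $4c+2$, and it would be interesting to know how short the seeds can be made with a comparably simple analysis.

## References

[1] H. Aizenstein and L. Pitt: On the learnability of disjunctive normal form formulas. *Machine Learning*, 19:183–208, 1995.

[2] N. Alon and J. H. Spencer: *The Probabilistic Method*. Wiley, 2000.

[3] P. Erdős and L. Lovász: Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pp. 609–627. North-Holland, 1975.

[4] W. Feng, X. Yang, Y. Yu, and Y. Zhang: Learning CNF formulas from uniform random solutions in the local lemma regime. arXiv:2511.02487, 2025.

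[5] J. C. Jackson, H. K. Lee, R. A. Servedio, and A. Wan: Learning random monotone DNF. *Discrete Applied Mathematics*, 159(5):259–271, 2011.

[6] J. C. Jackson and R. A. Servedio: On learning random DNF formulas under the uniform distribution. *Theory of Computing*, 2:147–172, 2006.

[7] E. Kushilevitz and Y. Mansour: Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

[8] R. O'Donnell: *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[9] L. Sellie: Learning random monotone DNF under the uniform distribution. In *Proc. 21st COLT*, pp. 181–192, 2008.

[10] L. Sellie: Exact learning of random DNF over the uniform distribution. In *Proc. 41st STOC*, 2009. doi:10.1145/1536414.1536424.

[11] L. Valiant: A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
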